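# Learning in Zero-Sum Markov Games: Removing the Discount Factor from the Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players interact along one trajectory of an unknown zero-sum Markov game. Each sees only the states and her own actions and payoffs. Ouhamma and Kamgarpour showed that one irreducible joint strategy suffices to learn a discounted equilibrium. We show that, under the same assumption, discounting can be dropped too. After $\tilde O(\kappa DS^3A_1A_2/\epsilon^2)$ steps, the players can compute an $\epsilon$-Nash equilibrium for every discount factor, for every finite horizon, and for the undiscounted game of Mertens and Neyman. Here $D$ is the diameter when the players cooperate, and $\kappa$ is a blocking index that is finite in every game. A lower bound matches this rate up to logarithms when one action set has bounded size. A variant of the algorithm needs no common clock and no agreed order of actions. The main tool is a simulation lemma in which the number of states replaces the horizon.

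## 1 Introduction

Shapley (1953) showed that discounted zero-sum Markov games have optimal stationary strategies. Without discounting the theory is much harder. The value can depend on the initial state, and near-optimal play can require memory, as in the Big Match (Blackwell and Ferguson, 1968). That a value exists at all is the theorem of Mertens and Neyman (1981).

We study how such games can be learned from a single trajectory, when the players neither communicate nor observe each other's actions. Existing guarantees rest on two kinds of restriction.

**Reachability and mixing.** Most finite-time results require every pair of stationary strategies to visit every state quickly (Cai et al., 2023; Zhang, 2026). Chen et al. (2023) and Ouhamma and Kamgarpour (2023) require only one irreducible, mixing joint strategy. The latter obtain sample complexity $\tilde O(\epsilon^{-(24d_r+32)})$, where $d_r$ is the number of steps that strategy needs to connect all states. They observe that one player can block the other's exploration, and they ask for lower bounds.

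**Discounting.** A discount factor $\gamma$ does the work of a mixing assumption, since only about $1/(1-\gamma)$ steps matter. Undiscounted results impose a time scale in another way. Examples are a return mixing time (Brafman and Tennenholtz, 2002), a diameter that one player can enforce (Wei et al., 2017), and an expected conditional distance (Asadi et al., 2026). In a general game, the relevant time scale can be doubly exponential in the number of states (Hansen et al., 2014).

This leads to the following question.

> ***If some joint strategy is irreducible, can an equilibrium be learned from a trajectory whose length depends on neither the discount factor nor the horizon?***

**Contributions.** The answer is yes. We give:

- one sample complexity bound covering all discount factors, all horizons and the undiscounted game (Theorem 1);
- a lower bound showing that its factors $\kappa$, $D$, $S^3$ and $\epsilon^{-2}$ are jointly necessary (Theorem 2);
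- a discount-free guarantee for players who do not coordinate their exploration (Theorem 3).

The proofs use a map that slightly stretches the gaps between the sorted entries of a value function. It turns Bellman inequalities of the estimated game into Bellman inequalities of the true game, with no dependence on the horizon.

**Organization.** Section 2 defines the model and the blocking index. Section 3 states the algorithms and results, and Section 4 presents the main lemmas. Complete proofs are in the appendices.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the supremum norm, $\mathrm{sp}(V)=\max V-\min V$, and $\mathrm{val}$ for the value of a matrix game. The symbol $\tilde O$ hides logarithmic factors. None of them involves the discount factor or the horizon, except in Corollary 1.

### 2.1 Setting

The game has $S\ge2$ states, and player $i$ has $A_i$ actions. Put $N=SA_1A_2$. At step $t$, the reward $R_t\in[0,1]$ and the next state are drawn from a law that depends on the state $s_t$ and the joint action $a_t$. The mean reward is $r(s,a)$ and the transition kernel is $P(s'|s,a)$. Player 1 receives $R_t$ and player 2 receives $1-R_t$. The *drift* of a function $V$ is
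$$\mathcal LV(s,a)=PV(s,a)-V(s),\qquad PV(s,a)=\sum_{s'}P(s'|s,a)V(s').$$
These expressions extend linearly to mixed actions. Hats denote the same objects in an estimated game.

**Payoff-based information.** Each player knows the state set, the action counts and her own index. She observes the states, her actions and her payoffs. The trajectory is never reset.

An *evaluation* is a nonincreasing sequence $\theta=(\theta_t)_{t\ge1}$ of nonnegative weights with sum 1. Discounting corresponds to $\theta_t=(1-\gamma)\gamma^{t-1}$. Horizon $H$ corresponds to the uniform weights $\theta^H$ on $\{1,\dots,H\}$. Let $v_\theta^\pi(s)=\mathbb E_s^\pi\sum_t\theta_tR_t$.

**Definition 1 (Nash gaps).** For a pair $\pi$ of possibly history-dependent strategies,
$$\mathrm{NG}_\theta(\pi)=\max_s\Big[\sup_{\sigma^1}v_\theta^{\sigma^1,\pi^2}(s)-\inf_{\sigma^2}v_\theta^{\pi^1,\sigma^2}(s)\Big],\qquad \mathrm{NG}_\infty(\pi)=\limsup_{H\to\infty}\mathrm{NG}_{\theta^H}(\pi).$$

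A deviating player may know the game and see the entire past. The Mertens–Neyman theorem gives $\inf_\pi\mathrm{NG}_\infty(\pi)=0$.

### 2.2 Limiting assumptions in earlier work

The *diameter* $D$ is the maximum, over $s\neq s'$, of the least expected time in which cooperating players can move from $s$ to $s'$. It is finite whenever some joint strategy is irreducible.

A finite diameter does not simplify the undiscounted game. Take any game, give each player an extra flag, and send the state to a uniformly random one when both flags are raised. Then $D\le S$, and raising both flags mixes in one step. Yet either player can block this move, so all values are unchanged. In particular, the Big Match and the doubly exponential examples remain.

What matters is what a player can do alone. Let $\tau_{s'}$ be the hitting time of $s'$, and define
$$F^i(s,s')=\inf_{\pi^i}\sup_{\pi^{-i}}\mathbb E_s^\pi[\tau_{s'}],\qquad d(s,s')=\min_{i=1,2}\max\{F^i(s,s'),F^i(s',s)\}.$$

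**Definition 2 (Blocking index).**
$$\kappa=\max\Big\{\min\big\{1/P(s'|s,a),\ d(s,s')\big\}\ :\ s'\ne s,\ P(s'|s,a)>0\Big\}.$$

Thus a transition may have probability below $1/\kappa$ only if one player can force travel between its endpoints, in both directions, in expected time at most $\kappa$. In particular:

- In every game, $\kappa\le1/p_{\min}$, where $p_{\min}$ is the least positive transition probability.
- Under strong reachability with constant $L$, we have $\kappa\le L$.
- In a single-agent problem, $\kappa\le D$.

## 3 Algorithm and sample complexity

### 3.1 Algorithm

**Algorithm 1 (Explore and plan).** The input is a budget $T$. Put $J=\lfloor\log_2T\rfloor$. For each $n=2,4,\dots,2^J$, perform a run of $\lfloor T/J\rfloor$ steps, starting with no records. Let $U$ be the current set of states at which some joint action has fewer than $n$ records.

1. If $s_t\in U$, take the first such joint action, play your own component, and record the outcome.
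2. If $s_t\notin U$ and $U\neq\emptyset$, compute a pure stationary joint strategy that minimizes the empirical expected time to reach $U$. Play your own component. Resolve ties and undefined cases by a fixed rule.
3. If $U=\emptyset$, the run is *complete*. Play arbitrarily until it ends.

Output the empirical game $(\hat P,\hat r)$ of the last complete run.

The schedule depends only on the states, so both players compute the same one and can infer which joint action is being sampled. This device is due to Brafman and Tennenholtz (2003). Travelling to undersampled states follows Kearns and Singh (2002) and Tarbouriech et al. (2021).

**Strategies for an evaluation.** Let $V_t$ be the value of the empirical game with weights $(\theta_t,\theta_{t+1},\dots)$. Then
$$V_t(s)=\mathrm{val}\big[\theta_t\hat r(s,\cdot)+\hat PV_{t+1}(s,\cdot)\big].\tag{1}$$
At step $t$, the pair $\hat\pi_\theta$ plays optimal strategies $x_t,y_t$ of these matrix games. Under discounting they can be taken stationary.

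**Strategies for the undiscounted game.** We use the counter of Mertens and Neyman, with enough slack to absorb the model error. Let $V^\lambda$ and $x^\lambda$ be the empirical value and an optimal stationary strategy of player 1 for $\gamma=1-\lambda$. Put $\zeta=\epsilon/18$ and $\lambda(m)=1/(m\ln^2m)$. Player 1 plays $x^{\lambda_t}$ with $\lambda_t=\lambda(m_t)$, where
$$m_1=M,\qquad m_{t+1}=\max\{M,\ m_t+R_t-V^{\lambda_t}(s_{t+1})+4\zeta\}.\tag{2}$$
The constant $M$, chosen in Appendix B, depends only on $\epsilon$ and the empirical game. Player 2 does the same with her own payoffs. Call this pair $\hat\pi_\infty$.

The second algorithm has no shared schedule.

**Algorithm 2 (Hold and scan).** The inputs are $n$, $\Lambda$ and $p$. Player $i$ divides time into periods of length $\Lambda$ by her own clock.

1. In each period, with probability $1/2$ she *scans*, playing uniformly everywhere. Otherwise she draws a state and an own action uniformly. She *holds* that action at that state and plays uniformly elsewhere.
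2. A *window* consists of $n$ consecutive visits to one state within a scanning period. For each window, she counts every pair (own action, next state).
3. She keeps the window if every own action occurs and every count is either zero or at least $np/(2A_i)$.
4. In her empirical game, the opponent's actions at $s$ are the kept windows at $s$, with their empirical transitions and rewards. She computes her strategies from this game as above.

### 3.2 Theoretical statement

**Assumption 1.** Some joint stationary strategy induces an irreducible chain.

**Theorem 1 (Discount-free Nash gap bound).** There is a universal constant $C$ with the following property. Let Assumption 1 hold, let $\epsilon,\delta\in(0,1)$, and let both players run Algorithm 1 with
$$\frac{T}{\log_2T}\ \ge\ C\,\frac{\kappa DS^3A_1A_2}{\epsilon^2}\,\ln\frac{5NS\log_2T}{\delta}.$$
Then, with probability at least $1-\delta$,
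$$\sup_\theta\mathrm{NG}_\theta(\hat\pi_\theta)\le\epsilon\qquad\text{and}\qquad\mathrm{NG}_\infty(\hat\pi_\infty)\le\epsilon.$$

**Corollary 1 (One discount factor).** For a single $\gamma$, the index $\kappa$ can be replaced by $\kappa_\gamma=\min\{\kappa,\ D+1/(1-\gamma)\}$. Hence an unnormalized discounted Nash gap of $\epsilon$ is reached in $\tilde O\big(\kappa_\gamma DS^3A_1A_2/((1-\gamma)^2\epsilon^2)\big)$ steps.

**Corollary 2 (Rationality).** Suppose the opponent plays a stationary strategy that induces an MDP of diameter $D'<\infty$. After $\tilde O(D'^2S^3A_1A_2/\epsilon^2)$ steps, with probability at least $1-\delta$, Algorithm 1 yields $\epsilon$-best responses for all evaluations and for the undiscounted game.

**Theorem 2 (Lower bound).** There is a universal $c>0$ with the following property. Let $\kappa\ge8$, $A_1\ge3$, $D\ge20\log_2S$, $S\ge18\log_2D$ and $\epsilon\le2^{-15}$. Consider any algorithm, even a centralized one, that outputs a pair $\pi$ after
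$$T\le c\,\frac{\kappa DS^3A_1}{\epsilon^2\log_2^3D}$$
steps. Then $\mathbb E[\mathrm{NG}_\infty(\pi)]>\epsilon$ in some game with at most $S$ states, $A_1\times4$ actions, diameter at most $D$ and blocking index at most $\kappa$.

So the diameter alone cannot bound the cost of learning an undiscounted game, although it does for a single agent.

**Theorem 3 (Uncoordinated exploration).** Let $p\le p_{\min}$ and $A=\max(A_1,A_2)$. Let $D_u$ bound the expected hitting times under uniform play; these are finite under Assumption 1. Suppose both players run Algorithm 2, tuned as in Appendix E, with an arbitrary unknown offset between their periods. Then the conclusion of Theorem 1 holds after $\tilde O\big(D_uS^4A^3/(p^2\epsilon^2)\big)$ steps.

**Comparison with the state of the art.** Zhang (2026) proves an anytime last-iterate gap of order $(1-\gamma)^{-9/4}t^{-1/4}$ under strong reachability. Like the bound of Ouhamma and Kamgarpour, it degenerates as $\gamma\to1$, even after normalization. Undiscounted guarantees are known for MDPs (Zurek and Chen, 2024; Lee et al., 2026), for games with an enforceable diameter (Wei et al., 2017), and for turn-based reachability games (Asadi et al., 2026). None of these classes contains the Big Match.

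The closest mathematical result is due to Solan (2003). He shows that a small relative error $\xi$ in the transitions changes discounted values and stationary payoffs by $O(S\xi)$, uniformly in $\gamma$. See also O'Cinneide (1993), Chatterjee (2012) and, for an application to learning in MDPs, Křetínský et al. (2018). With a sampling oracle and $1/p_{\min}$ in place of $\kappa$, Solan's bound already gives the discounted part of Theorem 1 and an estimate of the undiscounted value.

That argument uses formulas for time-homogeneous chains, whereas finite-horizon and undiscounted play require nonstationary strategies. Our argument handles these strategies, allows arbitrarily rare transitions, and controls exploration. To our knowledge, Theorems 1–3 are new.

## 4 Proof sketch

No horizon-free simulation lemma can hold for all strategies, because a strategy with memory can detect which of two nearby models it faces. We therefore transfer only the inequalities that certify optimality.

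### 4.1 Key properties of the stretching map

Fix $\eta\in(0,1/6]$ and put $q=1+\eta/S$. Let $V_{(1)}\le\dots\le V_{(S)}$ be the sorted entries of $V$. Define
$$\Phi V(s)=V(s)+\sum_{k=1}^{S-1}(q^{2k}-q^{2k-2})\big(V(s)-V_{(k)}\big)_+ .\tag{3}$$
This positively homogeneous map appears only in the analysis. From any state, it stretches upward moves more than downward moves, and the difference pays for relative errors in their probabilities.

**Lemma 1 (Stretching).**

(a) We have $V\le\Phi V\le V+3\eta\,\mathrm{sp}(V)$. The map $\Phi$ multiplies each difference $V(s)-V(s')$ by a factor in $[1,1+3\eta]$.

(b) The map $V\mapsto\Phi V-V$ is $6\eta$-Lipschitz.

(c) For each $V$ there are numbers $c_s\in[1,1+3\eta]$ with the following property. Let $\nu,\hat\nu$ be distributions on the states with $\hat\nu/q\le\nu\le q\hat\nu$ outside a set $E\cup\{s\}$. Then
$$\nu\Phi V-\Phi V(s)\ \ge\ c_s\big(\hat\nu V-V(s)\big)-2\sum_{s'\in E}|\nu(s')-\hat\nu(s')|\,|V(s')-V(s)|.$$

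Call an estimated game *accurate at scale $K\ge1$* if $\hat P$ vanishes wherever $P$ does and, entrywise,
$$|\hat P-P|\le\frac{\eta}{2S}\max\{P,1/K\},\qquad|\hat r-r|\le\eta.$$
A transition is *rare* if $s'\ne s$ and $0<P(s'|s,a)<1/K$. Let $\mathrm{osc}(V)$ be the largest $|V(s')-V(s)|$ over rare transitions, or zero if there are none. Taking $E$ to be the rare successors in Lemma 1(c) gives
$$\mathcal L\Phi V(s,a)\ \ge\ c_s\hat{\mathcal L}V(s,a)-\eta\,\mathrm{osc}(V)/K.\tag{4}$$
Since $c_s$ does not depend on $a$, this also holds for mixed actions. The blocking index controls the last term.

**Lemma 2 (Rare transitions).** Let the estimate be accurate at scale $K$, and let $w\ge0$.

(a) Let $K\ge\kappa$. Suppose stationary strategies $x,y$ satisfy $\hat{\mathcal L}V(s,x,a^2)\ge-w$ and $\hat{\mathcal L}V(s,a^1,y)\le w$ for all $s,a^1,a^2$. Then $\mathrm{osc}(V)\le3Kw$.

(b) Let $K\ge\min\{\kappa,D\}$. If $\hat{\mathcal L}V\ge-w$ everywhere, then $\mathrm{osc}(V)\le3Kw$ and $\mathrm{sp}(V)\le3Dw$.

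### 4.2 Drift inequalities

In the next three lemmas the estimate is accurate at scale $K$, and all conclusions concern the true game.

**Lemma 3 (Value drift).** Let $K\ge\kappa$. For every evaluation and all $t,s,a^2$,
$$\theta_tr(s,x_t,a^2)+P\Phi V_{t+1}(s,x_t,a^2)\ \ge\ \Phi V_t(s)-13\eta\theta_t.\tag{5}$$
Consequently, $\hat\pi^1_\theta$ earns at least $V_1(s)-13\eta$ from $s$ against every opponent.

The error in (5) is proportional to $\theta_t$, which is why the horizon disappears.

**Lemma 4 (Counter drift).** Let $K\ge\kappa$ and $13\eta\le\zeta$, and put $V^0=\lim_{\lambda\to0}V^\lambda$. Against every opponent and for every $H$, strategy (2) satisfies
$$\mathbb E\sum_{t\le H}R_t\ \ge\ H\big(V^0(s_1)-8\zeta\big)-\frac{2}{\zeta\lambda(M)}.$$

**Lemma 5 (Travel drift).** Let $K\ge\min\{\kappa,D\}$. For every nonempty $U$, the strategy in step 2 of Algorithm 1 is well defined and reaches $U$ in expected time at most $9D$.

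Accuracy at scale $\kappa$ needs $\tilde O(\kappa S^2/\eta^2)$ records for each of the $N$ state-action pairs. By Lemma 5, each record costs $O(D)$ steps. Lemmas 3 and 4 then give Theorem 1.

### 4.3 Discussion

**Tightness of bounds.** Theorems 1 and 2 match up to logarithms when $A_2=4$. When both action sets grow, a factor $\min(A_1,A_2)$ separates them. Theorem 3 is not claimed to be tight, and $D_u$ can be exponentially larger than $D$.

**Implementability.** Algorithm 1 needs neither $D$ nor $\kappa$, and the evaluation can be chosen after learning. We bound samples only. We do not bound the cost of solving the empirical game, or the horizon at which the last term of Lemma 4 becomes negligible.

**Last iterates.** Our guarantees concern the strategies held when learning ends. The anytime guarantees of Cai et al. (2023) and Zhang (2026) concern the strategies played at every step. Under Assumption 1, such a guarantee cannot be discount-free.

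**Proposition 1.** There is no algorithm, even one given $\gamma$, and no function $f(t)\to0$ with the following property. For every $\gamma$ and every three-state game with $2\times2$ actions and $\kappa,D\le4$, with probability at least $3/4$, the stationary pair played at each time $t$ has normalized discounted Nash gap at most $f(t)$.

## 5 Conclusion

One irreducible joint strategy suffices to learn a zero-sum Markov game at all time scales at once, including the undiscounted limit. The cost is governed by how fast the players can travel together and by how rare the transitions are that neither controls alone.

Two questions remain open. Can $A_1A_2$ be replaced by $A_1+A_2$ in the leading term? Can the rate of Theorem 1 be attained without a common schedule?

## A Supporting lemmas

**Proof of Lemma 1.** List the states as $z_1,\dots,z_S$ in nondecreasing order of $V$. By (3),
$$\Phi V(z_{k+1})-\Phi V(z_k)=q^{2k}\big(V(z_{k+1})-V(z_k)\big).$$
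We have $q^{2S}\le e^{2\eta}\le1+3\eta$, so the coefficients in (3) sum to at most $3\eta$. Order statistics are 1-Lipschitz. These facts give (a) and (b).

For $s=z_j$, put $c_s=q^{2j-1}$ and $\Delta=V(s')-V(s)$. Gaps above $z_j$ are multiplied by at least $qc_s$, and gaps below it by at most $c_s/q$. Hence
$$\Phi V(s')-\Phi V(s)\ \ge\ c_s\big(q\Delta_+-q^{-1}\Delta_-\big).$$
Multiply by $\nu(s')$. For $s'\notin E$, the right side is then at least $c_s\hat\nu(s')\Delta$. For $s'\in E$, it is at least
$$c_s\nu(s')\Delta\ \ge\ c_s\hat\nu(s')\Delta-2|\nu(s')-\hat\nu(s')|\,|\Delta|.$$
Summing over $s'$ proves (c). ∎

**Proof of Lemma 2.** Put $u=2w+\eta\,\mathrm{osc}(V)/K$. Suppose that, under some strategy pair, a function $W$ always has drift at least $-u$. If that pair leads from $s$ to $s'$ in expected time $\tau<\infty$, optional stopping gives
$$W(s)-W(s')\le u\tau.\tag{6}$$

(a) Take a rare transition from $s$ to $s'$. Its inverse probability exceeds $\kappa$, so $d(s,s')\le\kappa\le K$.

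Suppose player 2 attains the minimum in $d(s,s')$. By (4), $\Phi V$ has true drift at least $-u$ when player 1 uses $x$. Player 2 can force travel in both directions, so (6) and Lemma 1(a) give $|V(s)-V(s')|\le Ku$. If player 1 attains the minimum, use $y$ and $\Phi(-V)$ instead.

Thus $\mathrm{osc}(V)\le2Kw+\eta\,\mathrm{osc}(V)$, which gives $\mathrm{osc}(V)\le3Kw$.

(b) Now $\Phi V$ has drift at least $-u$ under every joint action. Cooperating players can travel between the endpoints of a rare transition in expected time at most $K$, whether $K\ge\kappa$ or $K\ge D$. As in (a), $\mathrm{osc}(V)\le3Kw$, so $u\le3w$. Applying (6) to arbitrary pairs of states gives $\mathrm{sp}(V)\le3Dw$. ∎

## B Sample complexity analysis

**Proof of Lemma 3.** The vectors $V_t$ and $V_{t+1}$ are values of the same game under weights that differ by $\theta_{t+k}-\theta_{t+k+1}\ge0$, $k\ge0$. These differences sum to $\theta_t$. Hence $g=V_t-V_{t+1}$ has entries in $[0,\theta_t]$. By (1),
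$$\hat{\mathcal L}V_{t+1}(s,x_t,a^2)\ge g(s)-\theta_t\hat r(s,x_t,a^2),\qquad \hat{\mathcal L}V_{t+1}(s,a^1,y_t)\le g(s)-\theta_t\hat r(s,a^1,y_t).$$
Both right sides lie in $[-\theta_t,\theta_t]$. Lemma 2(a) therefore gives $\mathrm{osc}(V_{t+1})\le3K\theta_t$. Evaluating (4) at $(s,x_t,a^2)$,
$$\mathcal L\Phi V_{t+1}\ \ge\ c_s\big(g(s)-\theta_t\hat r\big)-3\eta\theta_t\ \ge\ g(s)-\theta_tr-7\eta\theta_t.$$
By Lemma 1(b), $g\ge\Phi V_t-\Phi V_{t+1}-6\eta\theta_t$. Combining the two inequalities gives (5).

Now take expectations along the play and sum over $t$. Since $\Phi V_t\to0$ and $\Phi V_1\ge V_1$, the payoff is at least $V_1(s)-13\eta$. ∎

**Proof of Lemma 4.** We follow the argument of Mertens and Neyman, with $\Phi V^\lambda$ as the potential.

*Choice of $M$.* Bewley and Kohlberg (1976) proved that, in a finite game, $V^\lambda$ is given near zero by a convergent power series in $\lambda^{1/k}$ for some integer $k$. Thus $V^0$ exists, and
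$$\Big\|\frac{d}{dm}V^{\lambda(m)}\Big\|=O\big(\lambda(m)^{1/k}/m\big)=o(\lambda(m)).$$
Choose $M$ with $1/\ln M\le\zeta$ such that, whenever $m,m'\ge M$ and $|m-m'|\le2$,
$$\|V^{\lambda(m)}-V^0\|\le\zeta,\qquad\|V^{\lambda(m')}-V^{\lambda(m)}\|\le\tfrac12\zeta\lambda(m),$$
$$\frac1{\ln m}-\frac1{\ln m'}\ge\lambda(m)(m'-m-\zeta).$$
The last condition can be met because $-1/\ln m$ has derivative $\lambda(m)$ and $\lambda(m\pm2)/\lambda(m)\to1$. The counter moves by at most 2 per step.

*The drift.* Put $W^\lambda=\Phi V^\lambda\ge V^\lambda$. Apply (5) at $t=1$ to the discounted evaluation, for which $V_2=(1-\lambda)V^\lambda$. By homogeneity of $\Phi$,
$$\mathbb E_t\big[W^{\lambda_t}(s_{t+1})-W^{\lambda_t}(s_t)\big]\ \ge\ -\lambda_t\,\mathbb E_t\big[R_t-V^{\lambda_t}(s_{t+1})\big]-\zeta\lambda_t,$$
where $\mathbb E_t$ conditions on the history up to $s_t$. Lemma 1(b) gives $\|W^{\lambda_{t+1}}-W^{\lambda_t}\|\le\zeta\lambda_t$. By (2), $m_{t+1}-m_t\ge R_t-V^{\lambda_t}(s_{t+1})+4\zeta$.

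Therefore $Y_t=W^{\lambda_t}(s_t)-1/\ln m_t$ satisfies
$$\mathbb E_t[Y_{t+1}-Y_t]\ge\zeta\lambda_t.$$
Since $Y_t\in[-\zeta,1+3\eta]$, we get $\mathbb E\sum_t\lambda_t\le2/\zeta$. We also get $\mathbb EY_t\ge Y_1\ge V^0(s_1)-2\zeta$, and so
$$\mathbb EV^{\lambda_t}(s_{t+1})\ \ge\ \mathbb EY_{t+1}-3\eta-\zeta\ \ge\ V^0(s_1)-4\zeta.$$

*The payoff.* Again by (2),
$$m_{t+1}-m_t\le R_t-V^{\lambda_t}(s_{t+1})+4\zeta+\mathbf 1\{m_{t+1}=M\}.$$
Sum over $t\le H$ and take expectations. The left side is nonnegative, and the indicators have expected sum at most $2/(\zeta\lambda(M))$. This gives the claim. ∎

**Proof of Lemma 5.** Let $Z$ be the set of states from which $U$ is unreachable in the estimated game. Then $\hat{\mathcal L}\mathbf 1_Z\ge0$, so $\mathbf 1_Z$ is constant by Lemma 2(b). Hence $Z=\emptyset$.

The least empirical expected hitting time $h$ of $U$ is therefore finite. It depends only on rows of $\hat P$ outside $U$. Its Bellman equation gives $\hat{\mathcal L}h\ge-1$ everywhere, so $\mathrm{osc}(h)\le3K$ and $\mathrm{sp}(h)\le3D$.

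Outside $U$, the chosen action satisfies $\hat{\mathcal L}(-h)=1$. By (4), $\Phi(-h)$ has true drift at least $1-3\eta\ge1/2$ there. Its span is at most $9D/2$, so optional stopping bounds the expected hitting time by $9D$. ∎

**Proof of Theorem 1.** Put $K=\kappa$, $\eta=\zeta/13$ and $\iota=\ln(5NSJ/\delta)$.

For each run and each pair $(s,a)$, draw in advance the $n$ outcomes to be used in step 1. All other steps use independent randomness. This defines an empirical game for every run, complete or not.

By the Bernstein and Hoeffding inequalities, except with probability $2JN(S+1)e^{-\iota}$, all these games satisfy
$$|\hat P-P|\le\sqrt{2P\iota/n}+\iota/n,\qquad|\hat r-r|\le\sqrt{\iota/(2n)}.$$
Every run with $n\ge32KS^2\iota/\eta^2$ is then accurate at scale $K$.

Let $n_*$ be the largest power of two with $80DNn_*\le\lfloor T/J\rfloor$. For large $C$, it exceeds this threshold. Condition on the outcomes drawn for run $n_*$, and suppose they are accurate.

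By Lemma 5 and Markov's inequality, until that run is complete, each block of $\lceil18D\rceil+1\le20D$ steps produces a record with conditional probability at least $1/2$. The run contains at least $4Nn_*$ blocks and needs $Nn_*$ records. It therefore fails to complete with probability at most $e^{-Nn_*/2}\le e^{-\iota}$.

So with probability at least $1-\delta$, the output comes from a run with $n\ge n_*$ and is accurate. Apply Lemmas 3 and 4 to both players, whose empirical values sum to one. This gives $\mathrm{NG}_\theta\le26\eta\le\epsilon$ for all $\theta$, and $\mathrm{NG}_\infty\le16\zeta\le\epsilon$. ∎

## C Proof of corollaries

**Corollary 1.** Repeat the preceding proof with $K=D+1/(1-\gamma)$. Lemma 5 still applies. Lemma 3 used $K\ge\kappa$ only to bound $\mathrm{osc}(V_{t+1})$, and now
$$\mathrm{osc}(V_{t+1})\le\sum_{k>t}\theta_k\le K\theta_t.$$
For the unnormalized gap, replace $\epsilon$ by $(1-\gamma)\epsilon$. ∎

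**Corollary 2.** The learner's observations are those of self-play in a game where every action of the opponent acts as the given stationary strategy. That game has diameter $D'$. The learner controls it alone, so its blocking index is at most $D'$. Apply Theorem 1. ∎

## D Proof of the lower bound

**The games.** Put $A=A_1-1$, $p=2/\kappa$ and $\ell=\lfloor\log_2(D/10)\rfloor$. Let $m$ be the largest multiple of 8 with $(m+1)(\ell+1)\le S$. Then $m\ge S/(2\log_2D)$. Put $\beta=2048\epsilon/m$, so that $m\beta\le1/16$.

There are *positions* $0,\dots,m$, each with a *corridor* of $\ell$ further states. In a corridor, whatever the actions, a fair coin either advances the play by one state or returns it to the first. Advancing from the last state leads to the position. The reward is 1 at position $m$ and in its corridor, and 0 elsewhere.

Player 1 has actions $1,\dots,A,\star$, and player 2 has actions $0,1,2,3$. At position $j$, the pairs $(\star,1)$, $(\star,2)$ and $(\star,3)$ jump to positions $0$, $\min(2j,m)$ and $\min(2j+1,m)$, respectively.

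Every other pair is a *trial*, which enters the corridor of some position $j'$. At the two ends, $j'=j$. Elsewhere,
$$\Pr(j'=j+1)=p(1-\beta'),\qquad\Pr(j'=j-1)=p(1+\beta'),\qquad\Pr(j'=j)=1-2p.$$
Here $\beta'=0$ if player 1 uses a hidden action $a_j^*$, and $\beta'=\beta$ otherwise. The $a_j^*$ are independent and uniform in $\{1,\dots,A\}$. A trial with $j'\ne j$ is a *move*, and it is *bad* if $\beta'=\beta$.

All positive probabilities are at least $p/2$, so the blocking index is at most $\kappa$. A corridor takes expected time at most $2^{\ell+1}$. Positions are within $\log_2m+2$ jumps of each other, and a trial enters its own corridor with probability at least $1/2$. Since $2^\ell\ge\log_2m\ge3$, the diameter is at most
$$3\cdot2^{\ell+1}+2\log_2m+6\le10\cdot2^\ell\le D.$$

**Many hidden actions remain unknown.** A corridor takes more than $2^{\ell-1}$ steps with probability at least $1/2$. So the expected number of trials during learning is at most $Q=4T2^{-\ell}+2$. For small $c$, the hypothesis on $T$ gives
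$$Q\le\frac{mA}{2048\,p\beta^2}.$$

Let $n_j$ count the trials at $j$. At least $m/4$ positions in $[m/4,3m/4]$ have $\mathbb En_j\le4Q/m$. Fix one of them and put $\bar n=32Q/m$. Then $\Pr(n_j>\bar n)\le1/8$.

Stop learning just before $n_j$ would exceed $\bar n$. Let $\mathbb P_a$ be the law of the stopped process when $a_j^*=a$, and $\mathbb P_0$ its law when every action at $j$ has $\beta'=\beta$. With $n_{j,a}$ counting the trials of $a$ at $j$, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le2p\beta^2\,\mathbb E_0n_{j,a}.$$
By the inequalities of Pinsker and Cauchy–Schwarz, any guess of $a_j^*$ from the learning record is correct with probability at most
$$\frac18+\frac1A+\sqrt{\frac{p\beta^2\bar n}{A}}\ \le\ \frac34.\tag{7}$$

**Unknown actions cause a gap.** Start a test play at position $m/2$. By using the hidden actions, player 1 obtains long-run payoff $1/2$ against any opponent.

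Let the output strategy $\pi^1$ instead face the constant action 0. A bad move has mean displacement $-\beta$, and other moves are fair. If $B$ counts the bad moves, optional stopping shows that the walk ends at $m$ with probability $1/2-\beta\,\mathbb EB/m$. Hence
$$\mathbb E\,\mathrm{NG}_\infty(\pi)\ge\beta\,\mathbb EB/m.$$

The output strategy may keep learning during the test. To account for this, compare with a reference experiment in which all test moves are fair. That walk makes $m^2/4$ moves on average. The divergence from the reference experiment to the true one is thus at most $m^2\beta^2/4$, and their total variation distance is at most $m\beta/2\le1/32$.

In the reference experiment, the walk is independent of the learning record, and the test reveals nothing more about the hidden actions. The walk reaches any $j\in[m/4,3m/4]$ with probability at least $1/2$. After each move from $j$, it fails to return with probability
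$$\frac1{2j}+\frac1{2(m-j)}\le\frac4m.$$
So for $k\le m/8$, a $k$-th move from $j$ occurs with probability at least $1/4$. If (7) holds at $j$, that move occurs and is bad with probability at least $1/16$. In the true experiment, this probability is at least $1/32$.

Summing over $j$ and $k$ gives $\mathbb EB\ge m^2/1024$. The expected gap is therefore at least $2\epsilon$ on average over the hidden actions, and hence for some choice of them. ∎

## E Proof of Theorem 3

Put $\eta=\zeta/13$, $\iota=\ln(10TSA/\delta)$ and $\xi=c_0\eta/S$, where $c_0$ is a small universal constant. Take
$$n=\Big\lceil\frac{8SA^2\iota}{p^2\xi^2}\Big\rceil,\qquad\Lambda=\lceil32D_un\rceil,\qquad T\ge12SA\iota\Lambda.$$
These conditions can be met with $T$ of the stated order. We argue for player 1, writing $a$ for her action and $b$ for the opponent's. Call two opponent actions, possibly from different games, *close* if for every $a$ their transition probabilities agree within a factor $q$ and their mean rewards agree within $\eta$.

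**Concentration.** Consider a count in a window, or the sum of the rewards obtained with one action. Call it $X$. Let $\mu$ be the sum of the conditional means of its terms, given the past and the opponent's current action. The exponential supermartingales with parameters $\pm\xi$ give
$$|X-\mu|\le\xi\mu+\iota/\xi\tag{8}$$
except with probability $2e^{-\iota}$. Take a union bound over the at most $TA(S+1)$ such sums.

**Every kept window is close to a mixed action.** Let $b_1,\dots,b_n$ be the opponent's actions in a kept window at $s$. The count of $(a,s')$ has $\mu=\sum_kP(s'|s,a,b_k)/A_1$. If that count is zero, (8) gives $\mu\le2\iota/\xi$.

Call $k$ *exceptional* if $b_k$ gives positive probability to a pair with count zero. Each such $k$ contributes at least $p/A_1$ to one of these sums. The number of exceptional indices is therefore at most
$$\frac{2SA^2\iota}{p\xi}\le\frac{\xi np}{4}.$$

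Let $y$ be the empirical distribution of the remaining $b_k$. Then $P(s'|s,a,y)=0$ for every zero count. Every other count satisfies $X\ge np/(2A_1)$. For such a count, both $\iota/\xi$ and the exceptional contribution to $\mu$ are at most $\xi X$. Thus, for all pairs,
$$X=\big(1\pm O(\xi)\big)\,\frac n{A_1}\,P(s'|s,a,y).$$
Summing over $s'$ shows that action $a$ occurs $(1\pm O(\xi))n/A_1$ times. By (8), its empirical reward is $r(s,a,y)\pm O(\xi)$. For small $c_0$, the window is close to $y$.

**Every true action is close to a kept window.** Match each period of player 1 with an opponent period that overlaps at least half of it, using the same shift throughout. Fix $(s,b)$. In each matched pair, with probability at least $1/(4SA)$, player 1 scans while player 2 holds $b$ at $s$.

Play away from $s$ is then uniform. By the block argument of Appendix B, the overlap contains $n$ visits to $s$ with probability at least $1/2$. Both choices for a pair are made after the previous overlap ends. So, except with probability $SAe^{-\iota}$, every $(s,b)$ has a window with $b_k\equiv b$. By (8) this window is kept, and it is close to $b$.

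**Transfer in both directions.** With $E=\emptyset$, Lemma 1(c) has no error term. The proof of (5) then needs neither Lemma 2 nor the opponent's optimal strategy. It needs only that each opponent action in the game being played is close to a mixed action in the game that was solved.

Every true action is close to a kept window, so Lemmas 3 and 4 hold for player 1's empirical game. Conversely, every kept window is close to a true mixed action. Exchanging the two games in Lemma 3 shows that each empirical value is at least the true value minus $13\eta$. The same holds in the limit $\lambda\to0$.

Player 1 thus secures the true value within $26\eta$ for every evaluation, and within $9\zeta$ in the undiscounted game. The same argument applies to player 2, and the failure probabilities sum to at most $\delta$. Hence $\mathrm{NG}_\theta\le52\eta\le\epsilon$ and $\mathrm{NG}_\infty\le18\zeta=\epsilon$. ∎

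## F Limitations of anytime guarantees: an example

We prove Proposition 1. There are three states $o,\top,\bot$, with reward 1 at $\top$ and 0 elsewhere. At $o$, the two actions of player 1 lead to $\top$ with probabilities $1/2\pm\xi$, in an unknown order, and otherwise to $\bot$. At $\top$ and $\bot$ the state stays put unless both players choose action 2, which returns it to $o$. For $\xi\le1/4$ we have $\kappa,D\le4$. The values at $\top$ and $\bot$ are 1 and 0.

Suppose player 1 uses action 2 at $\top$ with probability $\varphi$. Player 2 can consent there and block at $\bot$, which holds the payoff from $\top$ to at most
$$\frac{1-\gamma}{1-\gamma+\gamma\varphi/4}.$$
Likewise, if player 2 uses action 2 at $\bot$ with probability $\varphi$, player 1 can earn at least $(\gamma^2\varphi/4)/(1-\gamma+\gamma\varphi)$ from $\bot$. So, as $\gamma\to1$, a gap of at most $1/8$ forces both exit probabilities to be $O(1-\gamma)$.

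Suppose that the algorithm and $f$ exist. Choose $t_0$ such that $f\le1/8$ from $t_0$ on. Put $\xi=1/(20\sqrt{t_0})$, and choose $t_1>t_0$ with $f(t_1)<\xi/2$.

Let $\gamma\to1$. In each of the two games, with probability at least $3/4-o(1)$, both of the following hold:

- state $o$ is visited at most $t_0$ times before $t_1$;
- the strategy at time $t_1$ puts weight above $1/2$ on the better action at $o$.

Stop the process before a $(t_0+1)$-th draw at $o$. These events show that the two stopped laws are at total variation distance at least $1/2-o(1)$. Their divergence, however, is at most $22\xi^2t_0<0.06$, so Pinsker's inequality bounds that distance by $0.2$. This is a contradiction. ∎
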